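# Memorization in Attention-only Transformers of Every Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many arbitrary examples a Transformer without MLPs can memorize, up to logarithmic factors and a factor two in the number of heads. With $L$ layers of $H$ heads, embedding dimension $d$ and head dimension $d_h$, the capacity at polynomial precision is
$$L^2H\cdot\min\{d_h,(H+1)^{L-1}\}\cdot\min\{d,\,LHd_h,\,(H+1)^{L-1}\}$$
associations. For next-token distributions it is $\min\{LHd_h,(H+1)^L\}$. The constructions apply to every dictionary, context length and dataset, and binary strings show that they cannot be improved. One layer may waste almost all of its parameters. In standard shapes, a few layers make attention as efficient a memory as any ReLU network of the same size and depth.

## 1 INTRODUCTION

The memorization capacity of MLPs is known. A ReLU network with $P$ parameters and depth $L$ fits at most $O(PL\log P)$ arbitrary labels (Bartlett et al., 2019), and $\tilde O(\sqrt T)$ parameters suffice for $T$ separated examples (Vardi et al., 2022). The optimal results for Transformers inherit these rates by placing the memory in the MLPs (Kim et al., 2023; Kajitsuka and Sato, 2025).

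Dana, Pydi and Chevaleyre (2025) asked what an Attention-only Transformer (AoT) can store, and how it compares with an MLP. For one layer they stated a capacity of $Hd_h+d$. Their experiments, with one and five layers, showed faster growth, and they left the true law open. They also concluded that deep models with MLPs scale much better than their construction.

This article gives the law, in all four dimensions of the architecture, for both of their tasks. In the **association** task, each context has one correct next token. In the **distribution** task, the model must match next-token distributions as well as its embedding dimension allows.

We make three contributions.

1. We prove upper bounds on the capacity at every depth. They show that the one-layer guarantee $Hd_h+d$ is false in general for distributions.
2. We give constructions that attain these bounds on every dataset, up to logarithms and a factor two in $H$. In particular, depth about $1+\log d/\log(H+1)$ is what attention needs in order to use its full width.
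3. We show that MLPs are not needed for optimal memorization. An AoT stores $T$ associations with $O(\sqrt{T\log T})$ attention parameters. With weights of logarithmic bit length, it stores a constant number of associations per attention parameter.

Complete proofs are in the appendix.

## 2 FORMALISM

A context is a sequence $x\in[N]^S$. An AoT of **shape** $(L,H,d,d_h)$ starts from $z^0_s=e(x_s)+pos_s\in\mathbb R^d$ and applies $L$ causal attention layers:
$$z^\ell_s=z^{\ell-1}_s+\sum_{h=1}^H W_{OV}^{\ell,h}\sum_{s'\le s}a^{\ell,h}_{s,s'}\,z^{\ell-1}_{s'},\qquad a^{\ell,h}_{s,\cdot}=\mathrm{Softmax}\Big((z^{\ell-1}_s)^\top W_{QK}^{\ell,h}z^{\ell-1}_{s'}\Big)_{s'\le s}.$$
The matrices $W_{QK}=W_Q^\top W_K$ and $W_{OV}=W_OW_V$ have rank at most $d_h\le d$, so there are $4LHdd_h$ attention parameters. The logits are $\mathcal T(x)=W_Uz^L_S\in\mathbb R^N$. For $L=1$ this is the model of Dana et al.

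Throughout, $X$ is a set of $T$ distinct contexts, and $T,N,S\ge2$. We write $\log$ for the base-two logarithm, $\sigma$ for the logistic function, and $c,C$ for positive absolute constants.

**Definition 1.** An AoT *memorizes the labeling* $y:X\to[N]$ if, for each $x\in X$, the logit of $y(x)$ exceeds all others by at least 1. It has *scale* $\Lambda\ge1$ if the embeddings, the rows of $W_U$, and the operators $W_{QK},W_{OV}$ all have norm at most $2^\Lambda$.

Scale plays the role of precision. A model with $b$-bit weights and margin $2^{-b}$ has scale $O(b+\log d)$ after rescaling $W_U$.

**Definition 2.** A shape *memorizes distributions on $X$* if the following holds for all $W\in\mathbb R^{N\times d}$ and $E:X\to\mathbb R^d$. AoTs of that shape can make $d_{KL}(\mathrm{Softmax}(WE(x))\,\|\,\mathrm{Softmax}(\mathcal T(x)))$ arbitrarily small, simultaneously for all $x\in X$.

The maps $x\mapsto WE(x)$ are the *sequence encoders* of Dana et al. Every Transformer of width $d$ is one. Definition 2 therefore says that the shape approaches the best loss possible at width $d$, for every data distribution on $X$.

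The two capacities will be
$$T_A=L^2H\cdot\min\{d_h,(H+1)^{L-1}\}\cdot\min\{d,\,LHd_h,\,(H+1)^{L-1}\},$$
$$T_D=\min\{LHd_h,\,(H+1)^L\}.$$
The constructions use one mild assumption.

**Assumption 1.** $d_h\ge2$ and $d\ge20$.

## 3 THE MEMORIZATION LIMIT OF DEEP ATTENTION

Attention averages vectors and applies linear maps to them. When the data use few tokens, a shallow model therefore reaches only a small part of its residual space. Put $n_0=S+2$.

**Lemma 1.** *On inputs from $\{1,2\}^S$, all residual vectors after layer $\ell$ lie in a subspace $U_\ell$. These subspaces are nested, $\dim U_0\le n_0$, and*
$$\dim U_\ell\le\dim U_{\ell-1}+H\min\{d_h,\dim U_{\ell-1}\}.$$
*Without changing the outputs or increasing the scale, the matrices of layer $\ell$ can be given rank at most $k_\ell=\min\{d_h,n_0(H+1)^{\ell-1}\}$.*

Counting what the remaining parameters can do gives the limits.

**Theorem 1.** *Let $X\subseteq\{1,2\}^S$, and consider the shape $(L,H,d,d_h)$.*

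*(a) If every labeling $X\to\{1,2\}$ is memorized at scale $\Lambda$, then*
$$T\le C\,T_A\,S^2\log(\Lambda ST).$$

*(b) If $N>d$ and the shape memorizes distributions on $X$, then*
$$T\le 3n_0+6\min\{LHd_h,\;n_0((H+1)^L-1)\}.$$

Take $S=\lceil\log T\rceil$. Then (a) gives $T=O(T_A\log^3T)$ at polynomial scale, and (b) gives $T=O(T_D\log T)$. The embeddings and the unembedding may depend on the targets.

Part (b) contradicts Theorem 1 of Dana et al., according to which $Hd_h+d\ge T$ suffices. Take $X=\{1,2\}^7$, $L=H=1$, $d=d_h=64$ and $N=65$. Then $Hd_h+d=T=128$, whereas (b) requires $T\le81$. The error is in their Lemma 2, which credits each head with rank $d$. On this dataset a head has rank at most 9.

## 4 MEMORIZATION CAPACITY AT EVERY DEPTH

Our main result is that these limits are reached on every dataset.

**Theorem 2.** *Under Assumption 1, consider the shape $(L,2H,d,d_h)$ and any $X\subseteq[N]^S$.*

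*(a) If $T\log^3T\le c\,T_A$, every labeling $X\to[N]$ is memorized at scale $(T\log S)^{C}$.*

*(b) If $T\log T\le c\,T_D$, the shape memorizes distributions on $X$.*

It follows from two sharper statements, which have the same assumption, shape and scale bound.

**Proposition 1.** *For any $L\ge1$, every labeling is memorized if*
$$T\le cH\cdot\min\{d_h,(H+1)^{L-1}\}\cdot\min\{d,Hd_h,(H+1)^{L-1}\}.$$
*Distributions are memorized if $T\le cH\min\{d_h,(H+1)^{L-1}\}$.*

**Proposition 2.** *Let $L\ge C(1+\log_{H+1}\min\{d,T\})$. Every labeling is memorized if*
$$T\le c\,LHd_h\cdot\min\{d,LHd_h\}\cdot\max\{1,L/\log T\}.$$
*If this holds without the last factor, weights of $O(\log T+\log\log S)$ bits suffice. Distributions are memorized if $T\le c\,LHd_h$.*

**Remarks.**

- Doubling $H$ changes $T_A$ and $T_D$ by a constant factor when $L$ is bounded, and also when $(H+1)^{L-1}\ge d$. In both cases the worst-case capacities are $\tilde\Theta(T_A)$ and $\tilde\Theta(T_D)$.
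- At the depths of Proposition 2, the distribution capacity is $\Theta(LHd_h)$, with no logarithm.
- The input embeddings depend on $X$ but not on the targets. No special token or padding is used.

### 4.1 Sketch of the Proof

After the first layer, we use only coordinates that vanish at all positions but the last. A head then multiplies a linear function of the last residual vector by the sigmoid of a quadratic function of it. In the limit this gives thresholds, exponentials and products.

*1. Few layers.* The first layer computes an injective hash $\tau(x)$. Put $\zeta=e^{\mu\tau}$. Each later layer multiplies a stored code by $H$ powers of $\zeta$, which makes it $H+1$ times longer. We grow two such codes, $u$ and $v$. The last layer evaluates bilinear forms $u^\top A_hv$, so the labels are stored in its query-key matrices.

The first layer cannot exponentiate the hash, because the hash does not exist yet. To match Theorem 1, it must still contribute a factor of order $H$ to each code. Choose a nonempty set $I\subseteq[S-1]$ of at most $T$ positions which, together with position $S$, distinguish the contexts of $X$. A first-layer head can compute
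$$f_\xi(x)=\frac1{1+m_\xi(x)},\qquad m_\xi(x)=\gamma(x_S)\sum_{s\in I}\beta_s\,\alpha(x_s),$$
for positive $\xi=(\alpha,\beta,\gamma)\in\mathbb R^N\times\mathbb R^I\times\mathbb R^N$. Call a vector-valued map on $X$ **$p$-independent** if its values on any set of at most $p$ contexts are linearly independent.

**Lemma 2.** *Let $\phi$ be $p$-independent and $p'\ge1$. There are triples $\xi_j,\xi_j'$, with positive integer entries at most $7p'T2^T$, for which*
$$\phi'=(f_{\xi_1}-f_{\xi_1'},\dots,f_{\xi_{p'-1}}-f_{\xi'_{p'-1}},1)$$
*makes $\phi\otimes\phi'$ $\lceil pp'/2\rceil$-independent.*

The proof lets $\xi$ take negative values, which no softmax can do, and isolates groups of contexts at the poles of $f_\xi$. Independence is the nonvanishing of a polynomial, so it carries back to positive values.

*2. Many layers.* Threshold heads search the sorted list of hashes and return one stored integer. This integer packs about $L/\log T$ examples. The remaining layers unpack it bit by bit, as in Vardi et al. (2022).

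## 5 SCALING LAWS

### 5.1 AoT Memorization

For the standard shape $d=Hd_h$ with $d_h\le H$, each layer has $4d^2$ parameters. Up to logarithms, the worst-case capacities are as follows.

| Depth | Associations | Distributions |
|---|---|---|
| $L=1$ | $H$ | $H$ |
| $L=2$ | $Hd$ | $d$ |
| $L\ge3$ | $L^2d^2$ | $Ld$ |

With $H=d_h$, one, two and three layers thus store $d^{1/2}$, $d^{3/2}$ and $d^2$ associations.

For $d=d_h$, the accuracy experiments of Dana et al. pointed to growth between $Hd^2$ and $Hd^3$. For exact memorization of arbitrary data, the law at any fixed depth with $(H+1)^{L-1}\ge d$ is $\tilde\Theta(Hd^2)$.

### 5.2 Comparison with MLPs

Suppose that $(H+1)^{L-1}\ge d$ and $LHd_h\ge d$. Then $T_A=PL/4$, where $P$ is the number of attention parameters. Up to logarithms, this equals the upper bound for ReLU networks with $P$ parameters and depth $L$. At constant width, Proposition 2 gives the following.

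**Corollary 1.** *Any $T$ associations are memorized by an AoT of shape $(O(\sqrt{T\log T}),2,20,2)$. It has $O(N+S+\sqrt{T\log T})$ parameters in total.*

## 6 RELATED WORK

**One attention layer.** Mahdavi et al. (2024) memorize $H(\min\{S,d_h\}-1)+1$ examples, assuming $S<d$ and linear independence conditions. They list deeper networks and general upper bounds as open questions. Nichani et al. (2025) obtain capacity nearly linear in the parameters on subject-relation data. Rajaraman et al. (2026) prove that $2^n$ heads compute every $n$-bit function, and that almost all such functions need $\Omega(2^n/n^2)$ heads at any width and precision. This is essentially the case $L=1$ of our association law.

**Transformers with MLPs.** Kim et al. (2023) and Kajitsuka and Sato (2025) obtain $\tilde O(\sqrt T)$ parameters using feed-forward layers. Corollary 1 reaches this rate without them. Madden et al. (2024) interpolate distributions with an injective attention layer followed by an MLP. Our hash, and the dimension argument in Theorem 1(b), follow their ideas.

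**Attention simulating MLPs.** Huben and Morris (2023) spend one head per neuron. Such a head holds $O(d)$ useful numbers among its $4dd_h$ parameters, so this route loses a factor $d_h$ against Theorem 2.

**Depth and width.** The number $(H+1)^L$ counts the paths in the expansions of Elhage et al. (2021) and Dong et al. (2021). Levine et al. (2020) found a depth threshold logarithmic in the width for the separation rank of attention without softmax. The use of rational approximation in Theorem 1(a) is in the spirit of Telgarsky (2017).

## 7 CONCLUSION

Attention is a poor worst-case memory at depth one and, up to logarithms, an optimal one a few layers later. The formulas for $T_A$ and $T_D$ describe the transition.

Our results concern what can be represented, and say nothing about training. Theorem 1(a) needs a bound on the weights, although it depends on that bound only doubly logarithmically. It remains open whether the exact depth thresholds of Proposition 1 can be reached with logarithmic precision.

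## A PROOFS

### A.1 Lemma 1

Let $U_0$ be spanned by $e(1)$, $e(2)$ and the positional embeddings. Put
$$U_\ell=U_{\ell-1}+\sum_hW_{OV}^{\ell,h}U_{\ell-1}.$$
The containment and the dimension bound follow by induction. In particular, $\dim U_\ell\le n_0(H+1)^\ell$.

Let $\Pi$ be the orthogonal projection onto $U_{\ell-1}$. In layer $\ell$, replace $W_{QK}$ by $\Pi W_{QK}\Pi$ and $W_{OV}$ by $W_{OV}\Pi$. This preserves the outputs, increases no norm, and leaves ranks at most $k_\ell$. ∎

### A.2 Theorem 1

We first approximate the logistic function, using the dyadic grouping of poles of Lin et al. (2009).

**Lemma 3.** *For $G\ge1$ and $0<\delta<1/2$, there is a rational function $\tilde\sigma:\mathbb R\to(0,1)$ of degree $O(\log^2(G/\delta))$ with $|\tilde\sigma-\sigma|\le\delta$ on $[-G,G]$.*

*Proof.* Start from
$$2\sigma(t)-1=\tanh(t/2)=\sum_{k\ge1\text{ odd}}\frac{4t}{t^2+\pi^2k^2}.$$
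Dropping the terms with $k>2^J$ costs at most $G2^{-J}$. For $2^{j-1}\le k<2^j$, put $c_j=4^j\pi^2$ and expand
$$\frac1{t^2+\pi^2k^2}=\sum_{i\ge0}\frac{(c_j-\pi^2k^2)^i}{(t^2+c_j)^{i+1}}.$$
The ratio is at most $3/4$, so keeping $i<J$ costs a relative error of at most $(3/4)^J$.

The truncated sum $r(t)$ has denominator $\prod_{j=1}^J(t^2+c_j)^J$ and degree at most $2J^2$. All terms have the sign of $t$, so $|r|<1$ on $\mathbb R$. Take $\tilde\sigma=(1+r)/2$ and $J=O(\log(G/\delta))$. ∎

**Part (a).** Since $T_A\ge LH$, we may assume $LH\le T$.

*Counting parameters.* Apply Lemma 1 and work in an orthonormal basis of $U_{L-1}$. Its dimension is at most
$$n=\min\{d,\;n_0LHd_h,\;n_0(H+1)^{L-1}\}.$$
The gap $\mathcal T(x)_1-\mathcal T(x)_2$ depends on the last skip connection, and on each last-layer $W_{OV}$, only through a linear form on $U_{L-1}$. Every other attention matrix factors through two $n\times k_L$ matrices. Hence the gaps of all AoTs of this shape belong to one family with
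$$P\le(n_0+1)n+4LHnk_L\le CS^2T_A/L$$
real parameters.

*Making the family rational.* For scores $g_s$, the softmax weight of position $s$ is
$$F(p)=\Big(1+\sum_{s'\ne s}(1/p_{s'}-1)\Big)^{-1},\qquad p_{s'}=\sigma(g_s-g_{s'}).$$
For arguments in $(0,1)$ we have $0\le\partial F/\partial p_{s'}=F^2/p_{s'}^2\le1$. Replacing $\sigma$ by $\tilde\sigma$ thus changes each weight by at most $S\delta$, provided the score differences are at most $G$.

At scale $\Lambda$, all residual vectors have norm at most $\Gamma=(2^{\Lambda+1}H)^{L+1}$. On vectors of norm at most $2\Gamma$, the score differences are at most $G=\Gamma^{O(1)}$. On the same set, an exact layer is $\Gamma^{O(1)}$-Lipschitz for the maximum norm over positions, and the modified layer differs from it by at most $S^2\Gamma^{O(1)}\delta$.

By induction on the layers, a choice with $\log(1/\delta)=O(L\log\Gamma+\log S)$ changes every gap by less than 1. The modified family therefore still realizes all $2^T$ strict sign patterns.

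*Counting sign patterns.* The degree of $\tilde\sigma$ is $K=(LHS\Lambda)^{O(1)}$. For a fixed context, write all residual entries of a layer as rational functions of the parameters, over one nonvanishing denominator. A layer forms at most $HS^2$ attention weights, each from fewer than $S$ values of $\tilde\sigma$. It therefore multiplies the degree by $O(HS^3K)$. The sign of each final gap is the sign of a polynomial of degree $\Delta=(LHS\Lambda)^{O(L)}$.

By Warren (1968), $T\ge P$ polynomials of degree at most $\Delta$ in $P$ variables have at most $(4e\Delta T/P)^P$ strict sign patterns. Hence $T\le P\log(4e\Delta T)$, which also holds trivially if $T<P$. This is at most $CT_AS^2\log(\Lambda ST)$.

**Part (b).** Since $N>d$, we can fix $W\in\mathbb R^{N\times d}$ with a left inverse $W^+$ that annihilates constant vectors. If the divergences in Definition 2 tend to zero, then $W^+\mathcal T(x)\to E(x)$. The tuples $(W^+\mathcal T(x))_{x\in X}$ must therefore be dense in $\mathbb R^{dT}$.

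Put $k=H\sum_\ell k_\ell$. By Lemma 1, these tuples are described by:

- $dn_0$ embedding parameters;
- $4dk$ attention parameters;
- $2d(n_0+k)$ parameters for $W^+W_U$, which we may compose with the projection onto $U_L$, a space of dimension at most $n_0+k$.

The parametrization is definable in the real field with exponentiation, which is o-minimal (Wilkie, 1996). In an o-minimal structure, the closure of a definable image of $\mathbb R^P$ has dimension at most $P$ (van den Dries, 1998, Chapter 4). So $T\le3n_0+6k$. Finally,
$$k\le\min\{LHd_h,\;n_0((H+1)^L-1)\}.\qquad∎$$

### A.3 Lemma 2

Order the relevant positions with $S$ first, followed by $I$. A *box* consists of the contexts of $X$ that have prescribed tokens on an initial segment of this order, possibly empty, and a token from a prescribed set $A$ at the next position.

*Every box is the support of a limit of multiples of $f_\xi-f_{\xi'}$, with real $\xi,\xi'$.* There are three cases.

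- The segment is empty. Take $\alpha=1$, $\sum_s\beta_s=1$, $\gamma=\mathbb 1_A$ and $\xi'=0$.
- The segment prescribes only $x_S=t_S$, and the next position is $s$. Take $\alpha=\mathbb 1_A$, $\beta=\mathbb 1_{\{s\}}$, $\gamma=\mathbb 1_{\{t_S\}}$ and $\xi'=0$.
- The segment also prescribes $x_j=t_j$ on a nonempty set $I_0\subset I$, and the next position is $s$.

In the third case, take $\gamma=\mathbb 1_{\{t_S\}}$ and a positive injective $\alpha$. Choose $(\beta_j)_{j\in I_0}$ so that $\sum_{j\in I_0}\beta_j\alpha(x_j)=-1$ holds for the prescribed tokens and for no others. This is possible because distinct token patterns give distinct affine hyperplanes in $\beta$.

Set $\beta_s=\varepsilon$ and set the remaining entries of $\beta$ to zero. As $\varepsilon\to0$,
$$\varepsilon f_\xi(x)\longrightarrow\frac{\mathbb 1[x\text{ matches the segment}]}{\alpha(x_s)}.$$
Repeat with a positive injective $\alpha'$ that differs from $\alpha$ exactly on $A$, and subtract.

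*Cutting a set into boxes.* Let $Y\subseteq X$ with $|Y|\le\lceil pp'/2\rceil$. If $|Y|>p$, take a longest initial pattern shared by more than $p$ of its contexts. Each token at the next position occurs in at most $p$ of them. Hence some box contains more than $p/2$ and at most $p$ contexts of $Y$.

Remove these contexts, call them $Y_1$, and repeat. After at most $p'-1$ steps, at most $p$ contexts remain.

Let the $j$-th coordinate of $\phi'$ be the limit function of the $j$-th box. It is nonzero on $Y_j$ and zero on all contexts left after step $j$. Suppose that $\sum_{x\in Y}c_x\,\phi(x)\otimes\phi'(x)=0$. The first coordinate of $\phi'$ and the $p$-independence of $\phi$ give $c_x=0$ on $Y_1$. The second then gives $c_x=0$ on $Y_2$, and so on. The constant coordinate handles the remainder.

*Returning to positive parameters.* Independence is an open condition and is unaffected by rescaling coordinates. It therefore holds on $Y$ for some real triples with nonzero denominators. After clearing denominators, some $|Y|\times|Y|$ minor is thus a nonzero polynomial in the triples, of degree at most $6p'T$.

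The product of these minors over all $Y$ has degree at most $6p'T2^T$. It cannot vanish on the whole grid with coordinates in $\{1,\dots,7p'T2^T\}$. ∎

### A.4 Programs for the last position

We split the residual coordinates into *input* coordinates, which only layer 1 reads, and *work* coordinates. Work coordinates start at zero at positions $s<S$. At position $S$ they start at constants of our choice, supplied by $pos_S$. One of them, the *flag*, starts at 1. All value matrices read only work coordinates. By causality, these coordinates stay zero at positions $s<S$.

**First layer.** A positive triple $\xi$ uses two input coordinates,
$$k_s=\ln\alpha(x_s)+\ln\beta_s,\qquad r_s=-\ln\alpha(x_s)-\ln\gamma(x_s).$$
Here $\beta_S=1$, and $\beta_s=e^{-M}/S$ for $s\notin I\cup\{S\}$, where $M$ is a large sharpness parameter.

Use the rank-two score $\mathrm{flag}_S\,k_s+r_S\,\mathrm{flag}_s$, and take the flag as the value. As $M\to\infty$, the weight of position $S$ tends to $f_\xi(x)$. The head thus adds $f_\xi(x)$ times any fixed vector. Multiplying $\gamma$ by a constant needs no new coordinate, since it shifts $r_S$ by a multiple of the flag.

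**Later layers.** Let $z$ be the work vector at position $S$. A head adds
$$\frac{e^{z^\top W_{QK}z}}{e^{z^\top W_{QK}z}+S-1}\,W_{OV}z.\tag{1}$$
Let $g$ be a linear form, let $q(z)=z^\top Az$ with $\operatorname{rank}A<d_h$, and let $\operatorname{rank}B\le d_h$. The flag turns linear and constant terms into one further rank-one term of the score. So a head can add $\sigma(q+g)Bz$. This gives three instructions as $M\to\infty$.

| Instruction | Adds | Realized by | Heads |
|---|---|---|---|
| Gate | $\mathbb 1[q+g>0]\,Bz$ | $\sigma(M(q+g))\,Bz$ | 1 |
| Exponential | $e^g\,Bz$ | $M\sigma(g-\ln M)\,Bz$ | 1 |
| Product | $e^gq\,Bz$ | $M^2[\sigma(g-\ln M+q/M)-\sigma(g-\ln M)]\,Bz$ | 2 |

A *program* is a first layer followed by layers of such instructions. We require $|q+g|\ge1/2$ at every gate, for every $x\in X$.

**Errors.** Suppose a program has at most $n$ instructions and coordinates. Suppose also that its coefficients, its states on $X$, and its values $e^g$ are bounded by $\Gamma\ge2$. Within distance $(n\Gamma)^{-O(1)}$ of these states, each instruction is $(n\Gamma)^{O(1)}$-Lipschitz, and its heads approximate it within $(n\Gamma)^{O(1)}/M$.

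For $M\ge(n\Gamma)^{Cn}$, induction bounds the final error by $(n\Gamma)^{O(n)}/M$. Our association programs have $n$ and $\log\Gamma$ polynomial in $T$. They are therefore realized within $1/(20T^2)$ at scale $(T\log S)^{O(1)}$.

**Hash.** For distinct $x\in X$, the $m_\xi(x)$ are distinct cubic polynomials in $\xi$. The product of their differences has degree below $2T^2$. So some $\xi$ with entries in $\{1,\dots,2T^2\}$ makes $m=m_\xi$ injective on $X$, with $m\le8T^7$. Put
$$\tau(x)=\frac{4(8T^7+1)^2}{1+m(x)}.$$
The sorted values $\tau_0<\dots<\tau_{T-1}$ are at least 4 and at least 4 apart. We call $i$ the *index* of the context with hash $\tau_i$.

Choose integers $\theta_i$ with $\theta_0=0$ and $\tau_{i-1}+1\le\theta_i\le\tau_i-1$. For $i\ge T$, put $\theta_i=\lceil\tau_{T-1}\rceil+1$. All these integers have $w=O(\log T)$ bits.

**Decoding.** Number the tokens that occur as labels $1,2,\dots$, and give all other tokens the number 0. Suppose a work coordinate $o$ holds the number of the correct label. Give a token numbered $k$ the logit $4ko-2k^2\cdot\mathrm{flag}$. The correct token leads by $2(o-k)^2\ge2$, and by at least 1 after the error above. It therefore suffices to compute $o$.

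### A.5 Proposition 1

For $L=1$, use the heads $1/(1+jm(x))$, $j=1,\dots,T$. Up to column scaling they form a Cauchy matrix, so they span all functions on $X$. This settles both tasks for $T\le H$.

Let $L\ge2$. Capping $H$, $d$ and $d_h$ at a large constant multiple of $T$ preserves the hypothesis, so we assume this has been done.

**First layer.** Put
$$p=\lceil\min\{H,d_h\}/16\rceil,\qquad p'=\lceil\min\{H,d\}/16\rceil.$$
Compute $\phi=(1/(1+jm))_{j\le p}$, which is $p$-independent by the Cauchy determinant. Compute also $\tau$, which is a multiple of $\phi_1$, and the map $\phi'$ of Lemma 2. This takes at most $2H$ heads and $2+d/4$ input coordinates. The map $\psi=\phi\otimes\phi'$ is $\kappa$-independent, with $\kappa=\lceil pp'/2\rceil$.

**Middle layers.** With $\zeta=e^{\mu\tau}$, we build
$$u=(\zeta^i\phi)_{0\le i<R},\qquad v=(\zeta^{Rj}\phi')_{0\le j<R'},$$
subject to $pR\le\lceil d_h/8\rceil$ and $p'R'\le\min\{d/4,Hd_h/2\}$. By Assumption 1, all coordinates fit in $\mathbb R^d$, and $\dim u<d_h$.

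To make a code of length $n$ longer by a factor $b\le H+1$, append $b-1$ copies multiplied by the appropriate powers of $\zeta$. This takes $(b-1)\lceil n/d_h\rceil$ exponential instructions. That number is at most $H$ if $n\le d_h$, and also if $n>d_h$ and $bn\le Hd_h/2$. The two codes can thus grow in parallel.

Hence $R$ and $R'$ can be any products of $L-2$ integers from $[H+1]$ that satisfy the constraints. For each $\rho\ge1$, some such product lies between $\frac12\min\{\rho,(H+1)^{L-2}\}$ and $\rho$. We can therefore arrange
$$pR\ge c\min\{d_h,(H+1)^{L-1}\},\qquad p'R'\ge c\min\{d,Hd_h,(H+1)^{L-1}\}.$$

**Last layer.** With $H$ product instructions we compute
$$o=\sum_{h=0}^{H-1}\zeta^{RR'h}\,u^\top A_hv.$$
As the $A_h$ vary, $o$ ranges over all linear combinations of the coordinates of $\zeta^k\psi$, for $0\le k<RR'H$. We show that these span all functions on $X$ when $T\le RR'H\kappa$. This gives the stated capacity.

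Let $X_k$ contain the contexts with index in $[k\kappa,(k+1)\kappa)$, and put $\ell_k(\tau)=\sum_{j=1}^k(\tau-\theta_{j\kappa})$. On $X_k$, the terms with $j\le k$ are at least 1 and later terms are at most $-1$. Thus $\ell_k\ge\ell_{k'}+1$ on $X_k$, for all $k'\ne k$.

For $x\in X_k$, choose a linear form $\lambda_x$ such that $\lambda_x(\psi)$ equals 1 at $x$ and 0 on the rest of $X_k$. The function
$$F_x=e^{\mu\ell_k(\tau)}\lambda_x(\psi)$$
belongs to our span. In the matrix $(F_x(x'))_{x',x}$, divide each row $x'\in X_{k'}$ by $e^{\mu\ell_{k'}(\tau(x'))}$. The result is the identity plus a matrix whose entries have magnitude at most $e^{-\mu}\max_{x,x'}|\lambda_x(\psi(x'))|$.

The values of $\psi$ are rationals of polynomial bit length. By Cramer's rule, the $\lambda_x$ can be chosen with the same property. So for some $\mu=T^{O(1)}$, the normalized matrix is invertible, with an inverse of norm at most 2. We can thus interpolate the label numbers, and all quantities in the program are at most $2^{T^{O(1)}}$.

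**Distributions.** Omit $v$, and let the last layer add $\sum_h\zeta^{Rh}B_hu$ to the whole residual vector. The same argument with $\psi=\phi$ shows that this sum can be any map $X\to\mathbb R^d$ when $T\le HRp$. Choose it to be $E(x)$ minus the current residual vector. Take $W_U=W$ and let $M\to\infty$. ∎

### A.6 Proposition 2

Put
$$n_v=\lceil\min\{d,LHd_h\}/8\rceil,\quad n_u=\lceil d_h/8\rceil,\quad J=H\lfloor L/4\rfloor,\quad b=\max\{1,\lfloor L/(8w+4)\rfloor\}.$$
The hypothesis gives $T\le n_vn_uJb$. We may cap each factor at $T$. Write the index of a context in mixed radix as $(i_1,i_2,i_3,i_4)$, with digit ranges $n_v,n_u,J,b$ and with $i_1$ most significant. We use the same notation for the subscripts of $\theta$.

**Step 1: the one-hot code $v$ of $i_1$.** Consider a partition of the indices into $n'$ consecutive cells, and let $n$ satisfy
$$n\le n'\le n+H\min\{n,d_h\}.$$
Merge the cells into $n$ consecutive runs whose numbers of cells differ by at most one. We claim that one layer turns the one-hot code of the run into that of the cell.

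Each run contains at most $H$ cuts between cells, and there are at most $Hd_h$ cuts in total. Deal the cuts, in order, cyclically to $H$ gates. Each gate receives at most $d_h$ cuts, and at most one in any run. The first cell of a run inherits the run's coordinate. The other cells receive fresh coordinates.

Gate $h$ tests $\tau>\sum_r\vartheta_{r,h}v_r$. Here $\vartheta_{r,h}$ is the threshold $\theta_i$ of its cut in run $r$, or 0 if it has none. For a cut in run $r$ between cells $j$ and $j+1$, the gate adds $v_r(\mathbf e_{j+1}-\mathbf e_j)$. Its value matrix has rank at most $d_h$. The contributions of the active gates telescope to the required code, which proves the claim.

Define the partitions backwards from the final one. Starting from $n=1$, we reach $n_v$ in at most
$$\lceil\log_{H+1}n_v\rceil+\lceil n_v/(Hd_h)\rceil$$
layers.

**Step 2: the one-hot code $u$ of $i_2$.** Repeat Step 1 inside all cells of $v$ at once. The thresholds now depend on both codes. They are bilinear forms $u^\top\Theta v$ of rank at most $n_u<d_h$. This takes $\lceil\log_{H+1}n_u\rceil$ layers.

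**Step 3: lookup.** Assign an integer word to each triple $(i_1,i_2,j)$. Store it as entry $(i_2,i_1)$ of a matrix $A_j$, and put $A_{-1}=0$. For each $0\le j<J$, one gate tests $\tau>\theta_{(i_1,i_2,j,0)}$, which is again a bilinear threshold. It adds $(A_j-A_{j-1})v$ to a register in $\mathbb R^{n_u}$.

Exactly the gates $j\le i_3$ are active. After at most $L/4$ layers, the register holds $A_{i_3}v$. One product instruction takes its inner product with $u$ and returns the word $\omega$ of $(i_1,i_2,i_3)$.

**Step 4: unpacking.** If $b=1$, let the word be the label number, and we are done. Otherwise, let it concatenate the $b$ pairs consisting of $\theta_i$ and the label number of index $i$. The pairs appear in increasing order of $i$, with $w$ bits per entry. Indices $i\ge T$ get label number 0.

Read the bits from the top, one per layer. For bit $k$, a gate tests $\omega>2^k-\frac12$. It subtracts $2^k$ from $\omega$ and adds the appropriate power of two to one of two registers $r_1,r_2$.

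Once a pair has been read, one layer applies two gates. The first adds $r_2-o$ to $o$ if $\tau>r_1$. The second clears $r_1$ and $r_2$. The last pair to pass the test belongs to the input context, so $o$ ends with the correct label number. This step takes $b(2w+1)\le L/4$ layers.

**Size.** The total depth is at most $5L/8+2\log_{H+1}\min\{d,T\}+6\le L$. The number of coordinates is at most $3d/8+11\le d$.

**Precision.** If $T\le n_vn_uJ$, we can take $b=1$. The program then has $O(T)$ layers and integer coefficients of size $T^{O(1)}$.

The hash enters only gate conditions, where an error of $1/4$ is harmless. So the first layer can be rounded to $O(\log T)$ fractional bits. The gates need no offset $\ln(S-1)$: without it, their weights are still within $Se^{-M/2}$ of 0 or 1. Errors in the codes and the register are amplified by at most $T^{O(T)}$. The single product instruction comes last, and it tolerates rounding its common offset to $O(\log T)$ fractional bits.

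An integer $M=T^{O(1)}\lceil\log S\rceil$ therefore suffices. All weights then have $O(\log T+\log\log S)$ bits.

**Distributions.** Let $T\le n_uJ$, and write indices as $(i,j)$ with $0\le j<J$. Use Step 1 to compute the one-hot code $u$ of $i$. The full residual vector at position $S$ is then $\bar z(x)+O(e^{-cM})$, for a fixed map $\bar z$. From here on, implied constants may depend on everything except $M$.

Put $\varepsilon=1/M$. Let column $i$ of $B_j$ be $\varepsilon E(x)-\bar z(x)$, where $x$ has index $(i,j)$, or zero if there is no such context.

Each further layer handles $H$ consecutive values $j_0\le j\le j_1$, in increasing order. Gate $j$ tests whether $\tau$ lies below the threshold that follows index $(i,j)$. This threshold is linear in $u$. The gate adds $(B_j-B_{j+1})u$ if $j<j_1$, and $B_{j_1}u$ if $j=j_1$.

By telescoping, a context handled in this layer leaves with residual vector $\varepsilon E(x)+O(e^{-cM})$. Contexts to be handled later change by $O(e^{-cM})$.

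It remains to protect the contexts already handled, whose flag has been erased. Pair each gate with a second head that has score $-M\cdot\mathrm{flag}^2$ and the opposite value matrix. This head contributes $O(e^{-cM})$ while the flag is near 1. On a residual vector of size $O(\varepsilon)$, both scores are $O(M\varepsilon^2)$. By (1), the two heads then cancel up to $O(M\varepsilon^3)=O(\varepsilon^2)$.

The final residual vector is $\varepsilon E(x)+O(\varepsilon^2)$. Take $W_U=W/\varepsilon$ and let $M\to\infty$. ∎

### A.7 Theorem 2

Fix a sufficiently large constant $C$. If $L\le C\log T$, Proposition 1 covers $cT_A/L^3$ associations and $cT_D/L$ distributions. If $L>C\log T$, Proposition 2 applies, and covers $cT_A/\log T$ associations and $cT_D$ distributions. In both cases the hypotheses of the theorem suffice. ∎
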